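# The Classical and Quantum Query Cost of Perfect Sampling by Regeneration

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Amplitude amplification, Bernoulli factory, Hardy's inequality, Minorization condition, Mixture distribution, Query complexity, Split chain

## Abstract

Let $\Phi$ be a positive recurrent Markov chain that is available only through a one-step simulator which reports regenerations. States and random seeds range over countable sets. The invariant distribution $\pi$ is a mixture with weights $p_t=\Pr(\tau\ge t)/\mathrm E\tau$, where $\tau$ is the length of a tour between regenerations. For every given law of $\tau$, we determine up to absolute constants the worst-case expected number of simulator calls needed for an exact draw from $\pi$. For classical algorithms it is the number of nonzero weights, which is infinite whenever $\tau$ is unbounded. For quantum algorithms, which may call the same simulator in superposition, it is $(\sum_t\sqrt{p_t})^2$. We also find both optimal costs when only a summable upper bound on the tail of $\tau$ is known. In particular, the quantum cost is finite given a bound on a moment of $\tau$ of order greater than two, and hence under geometric drift and minorization conditions with known constants. A finite second moment is not sufficient.

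## 1 Introduction

Let $\Phi$ be a positive recurrent Markov chain that satisfies a minorization condition, so that its path splits into independent tours. Write $\tau$ for the length of a tour, and let $N_t$ be distributed as the $t$th state of a tour conditioned to last at least $t$ steps. Hobert and Robert (2000, 2004) proposed basing perfect sampling on the representation

$$
\pi(A)=\sum_{t=1}^\infty p_t\Pr(N_t\in A),\qquad p_t=\Pr(T^*=t)=\frac{\Pr(\tau\ge t)}{\mathrm E\tau}. \tag{1}
$$

One draws $T^*$ and then the corresponding $N_t$, and no coupling is involved. When the small set is the whole space, this recovers the multigamma coupler of Murdoch and Green (1998), which takes about $1/\varepsilon$ transitions if the minorization constant is $\varepsilon$. Hobert and Robert asked how to turn (1) into a general exact sampler.

Asmussen, Glynn and Thorisson (1992) showed that some information about the tail of $\tau$ is needed. Given a summable tail bound, $T^*$ can be drawn by rejection with the help of a Bernoulli factory, an approach developed by Blanchet and Meng (2005) and Flegal and Herbei (2012). These samplers have infinite expected running time. Lee, Doucet and Łatuszyński (2014) obtain a finite mean for uniformly ergodic chains with a singleton atom. Kendall (2004) and Connor and Kendall (2007) prove that dominated coupling from the past is possible in principle for much larger classes, but their constructions need more than a simulator. The reduction of Göbel, Liu, Manurangsi and Pappik (2024) concerns finite chains whose transition matrices can be computed.

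We ask what an exact draw from (1) costs under the best possible algorithm. Cost means the expected number of calls to a discrete one-step simulator, in the worst case over all simulators with a given law of $\tau$. Up to absolute constants, the answer depends only on the weights in (1):

$$
\text{classical cost}\ \asymp\ \#\{t:p_t>0\},\qquad\qquad
\text{quantum cost}\ \asymp\ \Big(\sum_{t=1}^\infty\sqrt{p_t}\Big)^2 . \tag{2}
$$

The first formula says that the infinite mean of the known samplers cannot be repaired in this model, even by restarting the chain from chosen states or reusing seeds. The second says that the obstacle disappears if the simulator can be run in superposition. For example, if $\tau$ is geometric with parameter $\varepsilon$, then $(\sum_t\sqrt{p_t})^2$ lies between $1/\varepsilon$ and $4/\varepsilon$. So the quantum sampler matches the multigamma coupler whether or not the chain is uniformly ergodic. It needs only an upper bound on the tail of $\tau$, and it uses neither reversibility nor monotonicity.

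The series in (2) is already implicit in Section 3.2 of Hobert and Robert (2000). They control the error of an approximation to $\pi$ through a sum of absolute values of a Brownian bridge. If $F$ is the distribution function of $\tau$, this sum has mean $\sqrt{2/\pi}\sum_t\sqrt{F(t)(1-F(t))}$. That mean is finite exactly when the quantum cost is finite.

Quantum search was used to accelerate coupling from the past on finite spaces by Destainville, Georgeot and Giraud (2010). Montanaro (2011) showed that a quadratic speed-up can become a much larger gap after averaging. Our tools come from amplitude amplification (Brassard, Høyer, Mosca and Tapp, 2002) and its variable-time versions (Ambainis, 2010, 2012; Jeffery, 2022; Ambainis, Kokainis and Vihrovs, 2023), and we identify the borrowed ideas where they occur. We know of no earlier exact sampler that has finite expected cost for unbounded tours given only a simulator and a tail bound. The matching lower bound comes from amplifying an arbitrary exact sampler and applying Hardy's inequality to its running time.

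Section 2 describes the model, states the results and gives an example. Section 3 constructs a quantum procedure for conditioning on survival. Section 4 uses it to draw from $\pi$. The lower bounds are proved in Section 5, and Section 6 discusses the scope of the model.

## 2 The Cost of Drawing from the Mixture

### 2.1 Simulators and queries

A *simulator* consists of a countable state space $\mathcal X$, an extra symbol $\alpha$, a countable set $\Xi$ of seeds with a probability mass function, and a map

$$
\varphi:(\mathcal X\cup\{\alpha\})\times\Xi\to\mathcal X\cup\{\alpha\}
$$

such that $\varphi(\alpha,\xi)\in\mathcal X$ for all $\xi$. Given iid seeds $\xi_1,\xi_2,\dots$, put

$$
X_0=\alpha,\qquad X_t=\varphi(X_{t-1},\xi_t),\qquad \tau=\min\{t\ge1:X_{t+1}=\alpha\}.
$$

Then $(X_1,\dots,X_\tau)$ is a tour, and $\Phi$ is obtained by joining independent tours. In terms of the split chain, $\varphi(\alpha,\cdot)$ draws from the minorizing measure, and $\varphi(x,\cdot)$ either reports a regeneration or returns the next state. The method of Mykland, Tierney and Yu (1995) produces simulators of this form.

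We write $r_t=\Pr(\tau\ge t)$, so that $r_0=r_1=1$, and we assume that $\mu=\mathrm E\tau<\infty$. Equation (1) becomes

$$
\pi(A)=\mu^{-1}\sum_{t\ge1}\Pr(X_t\in A,\ \tau\ge t).
$$

A *sampler* is told $\mathcal X$, $\Xi$ and the law of the seeds, but it learns about $\varphi$ only through queries. A classical query returns $\varphi(x,\xi)$ at any chosen pair $(x,\xi)$. For a quantum query, label $\mathcal X\cup\{\alpha\}$ by nonnegative integers. The query is the unitary map

$$
|x,\xi,y\rangle\mapsto|x,\xi,y\oplus\varphi(x,\xi)\rangle ,
$$

where $\oplus$ is bitwise addition. As usual there is also an idle input, on which the query does nothing.

Between queries the sampler may perform any operation that does not depend on $\varphi$, including randomization and measurement. It then either makes another query or stops with an output in $\mathcal X$. This decision is a classical outcome, so the number $J$ of queries is an ordinary random variable.

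A sampler is *exact* for a class $\mathcal S$ of simulators if, for each member of $\mathcal S$, it stops almost surely and its output has law $\pi$. Define

$$
\operatorname{cost}_q(\mathcal S)=\inf_{\text{exact samplers}}\ \sup_{\mathcal S}\ \mathrm EJ .
$$

Define $\operatorname{cost}_c(\mathcal S)\ge\operatorname{cost}_q(\mathcal S)$ in the same way, using classical samplers only. The symbols $\lesssim$ and $\asymp$ hide absolute positive constants, and both sides may be infinite.

### 2.2 Main results

Let $\mathcal S_F$ be the class of all simulators for which $\tau$ has law $F$.

**Theorem 1.** *For every law $F$ on $\mathbb N=\{1,2,\dots\}$ with finite mean,*

$$
\operatorname{cost}_c(\mathcal S_F)\asymp\#\{t:p_t>0\},\qquad
\operatorname{cost}_q(\mathcal S_F)\asymp\Big(\sum_{t\ge1}\sqrt{p_t}\Big)^2 .
$$

In applications $F$ is unknown and only a bound is available. Call $d:\{0,1,\dots\}\to[0,1]$ an *envelope* if it is nonincreasing and summable and $d(0)=d(1)=1$. Let $\mathcal S^d$ be the class of simulators with $r_t\le d(t)$ for all $t$. Put

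$$
\Lambda_n=\sum_{t>n}\sqrt{d(t)},\qquad K=\min\Big\{n\ge1:\sum_{t>n}d(t)\le1\Big\}.
$$

**Theorem 2.** *Let $d$ be an envelope.*

*(a) There is a quantum sampler that is exact for $\mathcal S^d$ and satisfies $\mathrm EJ\lesssim\Lambda_0^2/\mu$ on each member of $\mathcal S^d$. It does not need to know $\mu$.*

*(b) $\operatorname{cost}_q(\mathcal S^d)\asymp K+\Lambda_{2K}^2$. This is finite if and only if $\sum_t\sqrt{d(t)}<\infty$.*

*(c) $\operatorname{cost}_c(\mathcal S^d)\asymp\#\{t\ge1:d(t)>0\}$.*

Geometric drift and minorization conditions give computable $A\ge1$ and $\lambda\in(0,1)$ such that $r_t\le A\lambda^{t-1}$ (Roberts and Tweedie, 1999; see equation (7) of Flegal and Herbei, 2012). The first part of the next result therefore covers that setting.

**Corollary.** *If it is known that $r_t\le A\lambda^{t-1}$ for all $t\ge1$, there is an exact quantum sampler with*

$$
\mathrm EJ\lesssim\frac{1+\log\{A/(1-\lambda)\}}{1-\lambda}.
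$$

*If it is known that $\mathrm E\tau^p\le M$ for some $p>2$, there is one with $\mathrm EJ\le C_pM^{1/(p-1)}$. On the other hand, there is a law $F$ with finite variance and $\operatorname{cost}_q(\mathcal S_F)=\infty$.*

*Proof.* For $d(t)=\min\{1,A\lambda^{t-1}\}$, the number $K$ is the least $n\ge1$ with $A\lambda^n\le1-\lambda$. Hence

$$
K\le1+\frac{\log\{A/(1-\lambda)\}}{1-\lambda},\qquad
\Lambda_{2K}\le\frac{\sqrt{A\lambda^K}}{1-\sqrt\lambda}\le\frac2{\sqrt{1-\lambda}}.
$$

For $d(t)=\min\{1,Mt^{-p}\}$ we have $K\le\lceil M^{1/(p-1)}\rceil$ and $KM(2K)^{-p}\le1$. So $\Lambda_{2K}^2$ is at most $K$ times a constant depending on $p$. In both cases apply Theorem 2(b). For the last claim, apply Theorem 1 with $r_t=\{t\log(et)\}^{-2}$. $\square$

### 2.3 A simple example

The general lower bounds use large seed sets and concern a supremum over simulators. The following class has eight seeds, and every exact classical sampler has infinite mean cost on one explicit member.

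Let the seeds be uniform on $\{0,\dots,7\}$. The states are the finite words over $\{1,\dots,7\}$, together with countdown states $[1],[2],\dots$. Under $\varphi_0$ a tour starts at the empty word. From a word, seed $0$ ends the tour and any other seed is appended. From $[j]$ every seed leads to $[j-1]$, where $[0]=\alpha$. Thus $\tau$ is geometric with mean $8$, and the countdown states are never visited.

For a word $u$ of length $s$, let $\varphi_u$ agree with $\varphi_0$ except that $\varphi_u(u,0)=[\lceil2^{s/2}\rceil]$. The altered tour has probability $8^{-s-1}$ and length at most $4\cdot2^{s/2}$. So all these simulators obey the envelope

$$
d(t)=\min\{1,\ (7/8)^{t-1}+(4/t)^6\}.
$$

By Theorem 2, a single quantum sampler handles them all at bounded expected cost.

Now take a classical sampler that is exact for all of them. Under $\varphi_u$ we have $\mu\le9$, so the countdown states have stationary probability at least $8^{-s-1}2^{s/2}/9$. Runs on $\varphi_0$ and $\varphi_u$ with the same internal randomness agree until $(u,0)$ is queried. Hence the run on $\varphi_0$ queries $(u,0)$ with at least this probability. Summing over $u$ gives, under $\varphi_0$,

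$$
\mathrm EJ\ge\frac1{72}\sum_{s\ge0}\Big(\frac{7\sqrt2}{8}\Big)^s=\infty .
$$

## 3 Conditioning on Survival

The brute force method for $N_t$ simulates $1/r_t$ tours on average. Amplitude amplification reduces this to $1/\sqrt{r_t}$, but it charges $t$ transitions for each tour. We need a version that profits from tours that end early and that returns the conditional law exactly.

A *staged procedure* consists of a unit vector $\psi$ in a Hilbert space $\mathcal H$, unitaries $U_1,\dots,U_n$ and projections $\Pi_1,\dots,\Pi_n$. Neither $\psi$ nor the $\Pi_s$ depend on the function being queried. Each $U_s$ is a product of fixed unitaries and at most two queries. We require that the projections

$$
E_0=I,\qquad E_s=(U_s\cdots U_1)^*\,\Pi_s\,(U_s\cdots U_1)
$$

decrease with $s$. Thus $\rho_s=\|E_s\psi\|^2$ is the probability of surviving $s$ stages.

**Lemma 1.** *Suppose we are given a staged procedure, positive numbers $\gamma_0,\dots,\gamma_{n-1}$, and $\delta>0$ with $\delta\le\rho_n\le2\delta$. There is an algorithm that stops almost surely and returns exactly the state $\Pi_nU_n\cdots U_1\psi/\sqrt{\rho_n}$. Its expected number of queries is $\lesssim Z$, where*

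$$
Z^2=\frac1\delta\Big(\sum_{s<n}\gamma_s\Big)\Big(\sum_{s<n}\frac{\rho_s}{\gamma_s}\Big).
$$

*The value of $Z$ need not be known.*

This is a form of variable-time amplitude amplification. The proof uses a quantum walk on an electric network, as in Belovs (2013), Piddock (2019) and Jeffery (2022), and the effective spectral gap argument of Lee, Mittal, Reichardt, Špalek and Szegedy (2011). We give the details because the output must be exact.

*Proof.* Put $\Gamma=\sum_{s<n}\gamma_s$, $\gamma_n=\Gamma$ and $\gamma_\circ=\Gamma/\delta$. For each index write $\sigma_s=\gamma_s^{-1/2}$. Work in $\mathbb Ce_\circ\oplus(\mathbb C^{n+1}\otimes\mathcal H)$, where $e_\circ$ is a new unit vector and $|0\rangle,\dots,|n\rangle$ are the positions of a clock.

*The walk.* Let $\mathcal A_0$ be the span of $\sigma_\circ e_\circ-\sigma_0|0\rangle\psi$, and let

$$
\mathcal A_s=\{\sigma_{s-1}|s-1\rangle h-\sigma_s|s\rangle E_sh:h\in\mathcal H\},\qquad1\le s\le n.
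$$

Spaces whose indices have the same parity occupy disjoint clock positions. Let $P_{\rm ev}$ and $P_{\rm od}$ project onto the sums of the even and odd spaces, and set

$$
W=(I-2P_{\rm od})(I-2P_{\rm ev}).
$$

To implement $W$, store $|s\rangle h$ as $|s\rangle U_s\cdots U_1h$. To reflect in $\mathcal A_s$, first apply $U_s$ at clock position $s-1$. The reflection is then described by $\Pi_s$ and needs no query. Finally undo $U_s$ at position $s-1$. All $s$ of one parity can be treated together under control of the clock, so $W$ uses at most eight queries.

A *trial of length $T$* picks $j$ uniformly from $\{0,\dots,T-1\}$, prepares $W^je_\circ$ and measures the clock. It succeeds if the result is $n$.

*Exactness.* Put $E_{n+1}=0$ and $\psi_u=(E_u-E_{u+1})\psi$. Let $\mathcal V$ be spanned by $e_\circ$ and the vectors $|s\rangle\psi_u$ with $s\le u\le n$. The reflection in $\mathcal A_0$ preserves $\mathcal V$ because $\mathcal A_0\subset\mathcal V$. For $s\ge1$, the reflection in $\mathcal A_s$ negates $|s-1\rangle\psi_{s-1}$, and for $u\ge s$ it preserves the span of $|s-1\rangle\psi_u$ and $|s\rangle\psi_u$. So $W^je_\circ\in\mathcal V$. The part of $\mathcal V$ at position $n$ is spanned by $|n\rangle E_n\psi$. Hence every successful trial returns the required state.

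*Probability of success.* Let $\chi=E_n\psi/\rho_n$ and

$$
f=\sqrt{\gamma_\circ}\,e_\circ+\sum_{s=0}^n\sqrt{\gamma_s}\,|s\rangle\chi .
$$

Since $\langle\psi,\chi\rangle=1$ and $E_s\chi=\chi$, the vector $f$ is orthogonal to every $\mathcal A_s$. Thus $Wf=f$.

Put $\kappa=2\Gamma/\rho_n$ and $h_s=\kappa E_{s-1}\psi-(\gamma_0+\dots+\gamma_{s-1})\chi$. Define $z_s\in\mathcal A_s$ by

$$
z_0=\kappa(\sigma_\circ e_\circ-\sigma_0|0\rangle\psi),\qquad
z_s=\sigma_{s-1}|s-1\rangle h_s-\sigma_s|s\rangle E_sh_s .
$$

Let $a$ and $b$ be the sums of the $z_s$ over even and odd $s$. Adding the terms at each clock position gives

$$
a+b=c\,e_\circ-f,\qquad c=\kappa\sigma_\circ+\sqrt{\gamma_\circ}.
$$

The right side is annihilated by $P_{\rm od}$, so $P_{\rm od}a=-b$. Therefore $Wa=-a-2b$, and $(I-W)a=2(ce_\circ-f)$. Summing over powers of $W$ yields

$$
\frac1T\sum_{j<T}W^je_\circ=\frac fc+\frac{a-W^Ta}{2cT}. \tag{3}
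$$

With $u=\rho_n/\delta\in[1,2]$, the part of $f/c$ at position $n$ has norm $\sqrt u/(u+2)\ge1/3$.

To bound the last term of (3), note that $h_s=\kappa(E_{s-1}-\theta_sE_n)\psi$ for some $\theta_s\in[0,1]$. Hence $\|h_s\|^2\le\kappa^2\rho_{s-1}$ and $\|E_sh_s\|^2\le\kappa^2\rho_s$. Also $c^2\ge\kappa^2/\gamma_\circ$ and $Z^2\ge1/\delta\ge1$. It follows that

$$
\frac{\|a\|^2}{c^2}\le1+\gamma_\circ\sum_{s=0}^n\frac{\rho_s}{\gamma_s}=1+Z^2+u\le4Z^2 .
$$

If $T\ge12Z$, the last term of (3) has norm at most $1/6$. By convexity of the squared norm, a trial of length $T$ then succeeds with probability at least $1/36$.

Make 100 trials at each of the lengths $1,2,4,\dots$, stopping at the first success. Once $T\ge12Z$, a batch fails with probability less than $1/4$. So the expected number of queries is $\lesssim Z$. $\square$

## 4 An Exact Sampler

### 4.1 Dummy tours

Fix an envelope $d$, a simulator in $\mathcal S^d$, and $t\ge1$ with $d(t)>0$. We want a procedure that returns a draw of $N_t$ with probability exactly $r_t/\{2d(t)\}$ and otherwise returns nothing.

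The success probability of a trial in Section 3 depends on the whole law of $\tau$, so it cannot supply this coin directly. Instead we add a dummy tour of known probability, in the spirit of the artificial atom of Brockwell and Kadane (2005). Conditioning preserves the odds of real tours against the dummy.

Let $\psi$ encode, with square roots of probabilities as amplitudes, $t$ independent seeds and an independent flag that reads "dummy" with probability

$$
\delta=\frac{2d(t)}{1+2d(t)}.
$$

It also contains $t$ blank state registers. Let $U_s$ add $\varphi(X_{s-1},\xi_s)$ to the $s$th state register. Let $\Pi_s$ be the event that the flag reads "dummy" or that none of the first $s$ state registers holds $\alpha$. This is a staged procedure with $n=t$ and

$$
\rho_s=\frac{r_s+2d(t)}{1+2d(t)},\qquad\delta\le\rho_t\le\tfrac32\delta .
$$

Apply Lemma 1 and measure the result. We obtain a real tour with probability

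$$
\theta=\frac{r_t}{r_t+2d(t)}\le\frac13,
$$

and in that case its $t$th state has the law of $N_t$. The expected cost is $\lesssim Z_t$, where

$$
Z_t^2=\frac1{2d(t)}\Big(\sum_{s=0}^{t-1}\gamma_s\Big)\Big(\sum_{s=0}^{t-1}\frac{r_s+2d(t)}{\gamma_s}\Big). \tag{4}
$$

The probability that we want is

$$
\frac{r_t}{2d(t)}=\frac{\theta}{1-\theta}=\sum_{j\ge1}2^{-j}(2\theta)^j .
$$

Huber (2016, Theorem 1) gives a Bernoulli factory that turns $\theta$-coins into a $C\theta$-coin, for known $C>1$ and $\epsilon>0$ with $C\theta\le1-\epsilon$, using at most $9.5C/\epsilon$ flips on average. Take $C=2$ and $\epsilon=1/3$. Draw $j$ with probability $2^{-j}$, and flip $j$ independent $2\theta$-coins. If all show heads, make fresh calls to Lemma 1 until a real tour appears, and return its $t$th state. Otherwise return nothing.

Call this procedure $\mathrm{Try}(t)$. The coins use at most 114 calls to Lemma 1 on average. The final loop is entered with probability $\theta/(1-\theta)$, so it adds at most $3/2$ calls on average. By Wald's identity, $\mathrm{Try}(t)$ has expected cost $\lesssim Z_t$.

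### 4.2 The algorithm and its cost

The outer loop is the rejection scheme of Asmussen, Glynn and Thorisson (1992) and Blanchet and Meng (2005). Choose a cutoff $t_0\ge0$. For $t\ge1$, put $e(t)=1$ if $t\le t_0$ and $e(t)=d(t)$ otherwise.

**Algorithm I:**

1. Draw $t\ge1$ with probability proportional to $e(t)$.
2. If $t\le t_0$, simulate one tour classically until it ends or reaches $X_t$. If $\tau\ge t$, output $X_t$ with probability $1/2$.
3. If $t>t_0$, run $\mathrm{Try}(t)$ and output its result, if there is one.
4. If nothing was output, return to Step 1.

*Proof of the upper bounds in Theorems 1 and 2.* Let $D=\sum_te(t)$. A round proposes $t$ and outputs a point of $A$ with probability $\Pr(X_t\in A,\tau\ge t)/(2D)$. So each round succeeds with probability $\mu/(2D)$. The accepted $t$ has the law of $T^*$, and the output has law $\pi$.

Step 2 costs at most $\mu+1\le2\mu$ queries on average. Wald's identity therefore gives

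$$
\mathrm EJ\lesssim t_0+\frac1\mu\sum_{t>t_0,\ d(t)>0}d(t)Z_t . \tag{5}
$$

For Theorem 2(a), take $t_0=0$ and $\gamma_s=\sqrt{d(s)}$. Since $r_s+2d(t)\le3d(s)$ for $s<t$, equation (4) gives $Z_t\lesssim\Lambda_0/\sqrt{d(t)}$. Hence $\mathrm EJ\lesssim\Lambda_0^2/\mu$. The choice $d(t)=r_t$ gives the quantum upper bound in Theorem 1.

For Theorem 2(b), take $t_0=2K$. Put $\gamma_s=t_0^{-1/2}$ for $s\le t_0$ and $\gamma_s=\sqrt{d(s)}$ for $s>t_0$. Monotonicity of $d$ and the definition of $K$ give

$$
d(t)\le1/K\qquad(t\ge2K). \tag{6}
$$

For $t>t_0$, the first sum in (4) is at most $2\sqrt{t_0}+\Lambda_{t_0}$. The second is at most

$$
\sqrt{t_0}\,\{1+\mu+2(t_0+1)/K\}+3\Lambda_{t_0}\le8\mu(\sqrt{t_0}+\Lambda_{t_0}).
$$

Since $\mu\ge1$, (5) yields

$$
\mathrm EJ\lesssim t_0+\Lambda_{t_0}(\sqrt{t_0}+\Lambda_{t_0})\lesssim K+\Lambda_{2K}^2 .
$$

Finally, if $d$ has finite support, take $t_0=\max\{t:d(t)>0\}$. Step 3 is never used, so the algorithm is classical and $\mathrm EJ\lesssim t_0$. This proves both classical upper bounds. $\square$

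## 5 Lower Bounds

In Subsections 5.1–5.4 we fix $F$ and write $\operatorname{cost}_q$ and $\operatorname{cost}_c$ for the costs of $\mathcal S_F$. Every simulator constructed there has tour length law exactly $F$.

### 5.1 The cost of reaching the output

**Lemma 2.** *We have $\operatorname{cost}_q\ge\frac12\mathrm ET^*$. In particular, $\operatorname{cost}_q\ge\frac12$ and $\mathrm E\tau^2\le4\mu\operatorname{cost}_q$.*

*Proof.* Let $x_1,x_2,\dots$ be unknown bits, and let the seeds have law $F$. The first seed determines the tour length $\ell$. The state at time $t$ is $(t,\ell,x_1\oplus\dots\oplus x_t)$, and each step adds one new bit to the last coordinate. Each value of $\varphi$ then depends on at most one bit.

We use the polynomial method of Beals, Buhrman, Cleve, Mosca and de Wolf (2001). Fix $t$ and the bits after $x_t$. The probability of stopping within $n$ queries with output $(t,\ell,b)$ is a polynomial of degree at most $2n$ in $x_1,\dots,x_t$. If $2n<t$, its sums over the even and the odd strings are equal. By exactness it vanishes on strings whose parity is not $b$. Being nonnegative, it vanishes everywhere.

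Thus $J$ is almost surely at least half the time coordinate of the output, which has the law of $T^*$. Finally, $\mathrm ET^*=\mathrm E\{\tau(\tau+1)\}/(2\mu)$. $\square$

### 5.2 Hiding the length of a tour

For $k\ge0$, let $P_k=\Pr(2^k\le\tau<2^{k+1})$. Let $q_k$ be the largest power of $1/4$ that does not exceed $P_k$, with $q_k=0$ if $P_k=0$. Fix $L$ such that some $q_k$ with $k\le L$ is positive, and let $1/B$ be the smallest such positive value.

Consider binary arrays whose rows are divided into consecutive blocks $0,\dots,L$. Block $k$ has length $m_k=\lceil2^{k-2}\rceil$. A row has *class $k$* if block $k$ has odd parity and every other block has even parity. An array is *admissible* if it consists of exactly $Bq_k$ rows of class $k$ for each $k\le L$, in any order.

An admissible array $x$ defines a simulator as follows.

- The first seed selects each row $i$ with probability $1/B$, and with the remaining probability it selects no row. It also supplies independent lengths $\ell_k$, where $\ell_k$ has the law $F_k$ of $\tau$ given $2^k\le\tau<2^{k+1}$. The state records this seed and the current time.
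- If row $i$ was selected, the $t$th step reads $x_{it}$ and adds it to a running parity kept in the state. When this parity is odd at the end of block $k$, the state receives the *label* $k$. Reading then stops, and the tour continues until its length is $\ell_k$.
- If no row was selected, the seed supplies a length with law proportional to $F-\sum_{k\le L}q_kF_k$, and the tour runs for that long.

On inputs not covered by these rules, $\varphi$ returns $\alpha$.

Block $0$ ends at time $1$, and block $k\ge1$ ends at time $2^{k-1}+1\le2^k$. So the construction is consistent, $\tau$ has law $F$, and a tour on a row of class $k$ carries its label for at least $2^{k-1}$ steps. We shall use two further properties.

**(i)** Each value of $\varphi$ depends on at most one entry of $x$, whose position is determined by the input. So a query to $\varphi$ can be simulated by two *bit queries* to $x$.

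**(ii)** If row $i$ has class $l$, the states with row $i$ and label $l$ have stationary probability at least $2^{l-1}/(B\mu)$. Otherwise they have stationary probability zero.

For $k<l$ with $q_k,q_l>0$, define a random *$k$–$l$ exchange*. Draw an admissible $x$ uniformly. Then choose, uniformly and independently, a row $i$ of class $l$, a row $j$ of class $k$, a position $a$ in block $k$ and a position $b$ in block $l$. Let $y$ be $x$ with the four entries

$$
(i,a),\quad(i,b),\quad(j,a),\quad(j,b)
$$

flipped. This exchanges the classes of rows $i$ and $j$. The operation is an involution, so

$$
(x,i,j,a,b)\ \text{ and }\ (y,j,i,a,b)\ \text{ have the same law}. \tag{7}
$$

### 5.3 Classical samplers

Take $l=L$ with $q_l>0$, and consider an exact classical sampler. Let $V_k$ be its expected number of queries that read rows of class $k$, when $x$ is uniform.

Make a $k$–$l$ exchange, and run the sampler on $x$ and $y$ with the same internal randomness. By (ii), the outputs differ with probability at least $2^{l-1}/(B\mu)$. When they differ, the two runs have a common first query that reads one of the four entries. Charge it to the run on $x$ if it lies in row $j$, and to the run on $y$ if it lies in row $i$. By (7) and $m_l\ge m_k$,

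$$
\frac{2^{l-1}}{B\mu}\le2\Pr\{\text{the run on }x\text{ reads }(j,a)\text{ or }(j,b)\}\le\frac{2V_k}{Bq_km_k}.
$$

Hence $2^{l+k}q_k/\mu\le16V_k$. Sum this over $k<l$, and use Lemma 2 for the term $k=l$. Since $q_k\ge P_k/4$, we obtain

$$
20\operatorname{cost}_c\ \ge\ \frac{2^l}{\mu}\sum_{k\le l}2^kq_k\ \ge\ \frac{2^l}{8\mu}\,\mathrm E(\tau;\ \tau<2^{l+1}).
$$

If $\tau$ is bounded, choose the largest $l$ with $q_l>0$. This gives $\operatorname{cost}_c\ge\#\{t:p_t>0\}/320$. If $\tau$ is unbounded, let $l\to\infty$ to get $\operatorname{cost}_c=\infty$. The classical half of Theorem 1 is proved.

### 5.4 Quantum samplers

We first bound the cost of finding a row of a given class. The proof uses the adversary method of Ambainis (2002). The way that contributions from different time scales add up follows Ambainis, Kokainis and Vihrovs (2023).

**Lemma 3.** *Let $l\le L$ have $q_l>0$, and put $S=\{k<l:q_k\ge q_l\}$. Suppose a quantum algorithm makes at most $T$ bit queries and, on every admissible array, finds a row of class $l$ with probability at least $0.9$. Then*

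$$
T\ge\frac1{120}\sum_{k\in S}2^k\sqrt{q_k/q_l}.
$$

*Proof.* For $k\in S$ the ratio $R_k=q_k/q_l$ is an integer. Fix the rows whose classes lie outside $S\cup\{l\}$, and require the other rows to be identical within fixed groups of size $Bq_l$. The algorithm then solves the same problem on arrays with one row of class $l$ and $R_k$ rows of each class $k\in S$. We work with these smaller arrays, for which (7) also holds.

Defer all measurements, and let $\psi_x$ be the state of the algorithm on input $x$. For a $k$–$l$ exchange put $\Delta_k=\operatorname{Re}\mathrm E\langle\psi_x,\psi_y\rangle$. Initially $\Delta_k=1$. At the end $\Delta_k\le2\sqrt{0.1}<2/3$, because $x$ and $y$ have different answers.

Consider one query. Let $u_x(z)$ be the squared norm of the part of $\psi_x$ that queries entry $z$. The query changes $\langle\psi_x,\psi_y\rangle$ by at most

$$
2\sum_z\sqrt{u_x(z)u_y(z)},
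$$

where $z$ runs over the four flipped entries.

Let $G_k$ be the expected total of $u_x$ over block $k$ of the row of class $l$. Let $H_k$ be its expected total over all rows of class $k$. Then $\sum_kG_k\le1$ and $\sum_kH_k\le1$. Moreover,

$$
\mathrm Eu_x(i,a)=\frac{G_k}{m_k},\quad
\mathrm Eu_x(i,b)=\frac{G_l}{m_l},\quad
\mathrm Eu_x(j,a)\le\frac{H_k}{R_km_k},\quad
\mathrm Eu_x(j,b)\le\frac{H_k}{R_km_l}.
$$

By (7) and the Cauchy–Schwarz inequality, $\Delta_k$ changes by at most

$$
\frac4{\sqrt{R_k}}\left(\frac{\sqrt{G_kH_k}}{m_k}+\frac{\sqrt{G_lH_k}}{m_l}\right).
$$

Since $\sum_{k<l}m_k^2\le2m_l^2$, one query changes $\sum_{k\in S}m_k\sqrt{R_k}\,\Delta_k$ by at most $4(1+\sqrt2)<10$. Therefore $10T\ge\frac13\sum_{k\in S}m_k\sqrt{R_k}$. Now use $m_k\ge2^k/4$. $\square$

Lemma 3 concerns one class and a fixed number of queries. A sampler outputs a given class only rarely and stops at a random time. We bridge this gap by applying Lemma 1 to the sampler itself.

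*Proof of the quantum lower bound in Theorem 1.* Take an exact sampler. By adding one idle query we may assume $J\ge1$. Since $\operatorname{cost}_q\ge1/2$, this affects only the constants. Run the sampler on a uniform admissible array, and put

$$
a_s=\sqrt{\Pr(J>s)},\qquad\bar a_n=\frac1n\sum_{s=0}^{n-1}a_s .
$$

Hardy's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 326) gives

$$
\sum_{n\ge1}\bar a_n^2\le4\sum_{s\ge0}a_s^2=4\,\mathrm EJ. \tag{8}
$$

Write $\beta_k=2^k\sqrt{q_k}$ and $\Sigma_l=\sum_{k\le l}\beta_k$. Call $l\le L$ *good* if $q_l>0$ and $\Sigma_l\ge4\beta_l$. For good $l$, set

$$
n_l=\frac{\Sigma_l}{\sqrt{q_l}},\qquad w_l=\frac{2^{l-1}q_l}{\mu}.
$$

By (ii), the output has label $l$ with probability at least $w_l$. Each $k<l$ with $q_k<q_l$ has $\beta_k\le2^{k-l}\beta_l$. Hence $\sum_{k\in S}\beta_k\ge\Sigma_l-2\beta_l\ge\Sigma_l/2$, and the bound in Lemma 3 is at least $n_l/240$.

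*Step 1: one class.* We claim that there is an absolute constant $c_0>0$ such that

$$
w_l\le2\bar a_n^2\qquad\text{whenever }l\text{ is good and }1\le n<c_0n_l. \tag{9}
$$

Let $v$ be the probability that $J\le n$ and the output has label $l$. Then $w_l\le v+a_n^2\le v+\bar a_n^2$. It is therefore enough to show that $v>\bar a_n^2$ forces $n\ge c_0n_l$.

Given any admissible $x$, permute its rows at random, and add to each row a random string with even parity in every block. The result is a uniform admissible array. Run the sampler on it, using (i). The numbers $a_s$ and $v$ then describe this run whatever $x$ is. By (ii), an output with label $l$ identifies a row of class $l$ in $x$.

Make the random choices and the first $n$ queries coherently. After each query, record "continue" or the output in a fresh register that is never changed again. For $s<n$, let $\Pi_s$ be the event that the sampler is still running after $s$ queries or has already output label $l$. Let $\Pi_n$ be the event that it has output label $l$ within $n$ queries. This is a staged procedure with

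$$
\rho_n=v,\qquad\rho_s\le a_s^2+v\quad(0\le s<n).
$$

Apply Lemma 1 with $\delta=v$ and $\gamma_s=a_s+\sqrt v$. Since $\rho_s\le\gamma_s^2$ and $v>\bar a_n^2$,

$$
Z\le\frac1{\sqrt v}\sum_{s<n}(a_s+\sqrt v)\le2n .
$$

Measuring the resulting state gives a row of class $l$ in $x$ after $\lesssim n$ bit queries on average. Truncate at ten times this bound, so that the success probability is at least $0.9$. Lemma 3 now gives $n_l\lesssim n$, which proves (9).

*Step 2: all classes.* Put $g(y)=\max\{w_l:l\text{ good},\ n_l>y\}$, with $\max\emptyset=0$. This function is nonincreasing and at most one. By (8) and (9),

$$
c_0\int_0^\infty g(y)\,dy\le1+\sum_{n\ge1}g(n/c_0)\le1+8\,\mathrm EJ. \tag{10}
$$

Group the good indices according to the integer $j$ with $2^j\le n_l<2^{j+1}$. We have $w_l=2^{l-1}\Sigma_l^2/(\mu n_l^2)$, and $\Sigma_l$ is nondecreasing. So if $l^*$ is the largest index in a group, every member satisfies $w_l\le4\cdot2^{l-l^*}w_{l^*}$. The sum of $w_ln_l$ over the group is therefore at most

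$$
16\cdot2^jw_{l^*}\le32\int_{2^{j-1}}^{2^j}g(y)\,dy .
$$

Since $w_ln_l=\beta_l\Sigma_l/(2\mu)$, summing over groups and using (10) gives

$$
\sum_{l\text{ good}}\beta_l\Sigma_l\lesssim\mu\operatorname{cost}_q .
$$

The remaining indices contribute at most $4\sum_l\beta_l^2\le4\mathrm E\tau^2\le16\mu\operatorname{cost}_q$, by Lemma 2. Hence

$$
\Sigma_L^2\le2\sum_{l\le L}\beta_l\Sigma_l\lesssim\mu\operatorname{cost}_q ,
$$

with a constant that does not depend on $L$. Finally,

$$
\sum_{t\ge1}\sqrt{r_t}\le\sum_{k\ge0}2^k\sum_{j\ge k}\sqrt{P_j}\le2\sum_{j\ge0}2^j\sqrt{P_j}\le4\lim_{L\to\infty}\Sigma_L .
$$

As $p_t=r_t/\mu$, we conclude that $(\sum_t\sqrt{p_t})^2\lesssim\operatorname{cost}_q$. $\square$

### 5.5 Envelopes

*Proof of the lower bounds in Theorem 2.* For (c), apply Theorem 1 to the law with $r_t=d(t)$.

For (b), take the law with $r_1=1$ and $r_t=\min\{d(t),1/K\}$ for $t\ge2$. It obeys the envelope and has $\mu\le3$. By (6), $\sum_t\sqrt{r_t}\ge\Lambda_{2K}$.

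We also have $\sum_t\sqrt{r_t}\ge\sqrt K$. If $d(K)\ge1/K$, the first $K$ terms suffice. Otherwise $K\ge2$, and $\sqrt{r_t}\ge\sqrt K\,d(t)$ for $t\ge K$. The claim follows because $\sum_{t\ge K}d(t)>1$ by the minimality of $K$.

Theorem 1 now gives $\operatorname{cost}_q(\mathcal S^d)\gtrsim\max\{K,\Lambda_{2K}^2\}$. $\square$

## 6 The Scope of the Model

The theorems count calls to the simulator. The other work in $\mathrm{Try}(t)$ amounts to $O(t)$ operations per query, if preparing a seed, rotating two clock positions, and a controlled test or swap of a register each count as one operation. The expected number of such operations in Algorithm I is therefore finite when $\sum_tt\sqrt{d(t)}<\infty$. This includes geometric envelopes and the example of Subsection 2.3. All quantum operations are assumed to be noiseless.

The upper bounds do not depend on the sizes of $\mathcal X$ and $\Xi$, so they hold uniformly over the numerical precision of a simulator that obeys the envelope. The output is exact for the chain that is actually simulated. We have not treated seeds with continuous distributions.

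The lower bounds apply to algorithms that learn about the chain only through $\varphi$ and the stated information on $\tau$. They do not exclude faster samplers that exploit monotonicity, a formula for the target density, or other additional structure.
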